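# A short convergence proof for an inertial iterative method in optimization and image restoration

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short, self-contained proof of the weak convergence theorem of Padcharoen and Kitkuan for their inertial Ishikawa-type method. The theorem concerns a countable family of nonexpansive mappings on a real Hilbert space that has a common fixed point and satisfies the NST\*-condition. Under their bounds on the parameters, the inertial step is a convex combination of points already computed. Hence, of the two distances from a common fixed point to the iterate and to its extrapolation, the larger never increases. The proof does not use their assumption that three of the parameter sequences are monotone.

## 1. INTRODUCTION

Many optimization problems are solved by iterating nonexpansive mappings, and image restoration is a typical example. An image $x\in\mathbb R^d$ has to be recovered from an observation $h=Ax+b$, where $A$ models blur and $b$ is noise. The LASSO of Tibshirani [13] does this by minimizing $\frac12\|Ax-h\|_2^2+\mu\|x\|_1$ with $\mu>0$. It is an instance of the problem

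$$\text{minimize } f(x)+g(x),\qquad x\in\mathcal H, \tag{1.1}$$

where $\mathcal H$ is a real Hilbert space, $f$ is convex and smooth, and $g$ is proper, convex and lower semicontinuous. For every $r_n>0$, the solutions of (1.1) are the fixed points of

$$T_n=\operatorname{prox}_{r_ng}(I-r_n\nabla f),\qquad\text{where }\operatorname{prox}_{g}(x)=\arg\min_z\Big\{g(z)+\tfrac12\|x-z\|^2\Big\}. \tag{1.2}$$

Moudafi and Oliny [9], Beck and Teboulle [4], and Verma and Shukla [14] combined such forward-backward steps with inertial extrapolation.

Padcharoen and Kitkuan [12] proposed the following method for a general family $\{T_n\}$:

$$\begin{cases} w_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=(1-\tau_n)x_n+\tau_n\big((1-\gamma_n)w_n+\gamma_nT_nw_n\big),\\ x_{n+1}=(1-\delta_n)x_n+\delta_n\big((1-\lambda_n)z_n+\lambda_nT_nz_n\big),\quad n\ge1.\end{cases} \tag{1.3}$$

Here is their main result. The NST\*-condition is recalled in Section 2.

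**Theorem 1.1.** [12, Theorem 3.1] *Let $T_n:\mathcal H\to\mathcal H$ be nonexpansive mappings satisfying the NST\*-condition, with $\Omega:=\bigcap_{n\geq 1}Fix(T_n)\ne\emptyset$. Assume that, for some constants $\alpha,\beta,\tau,\gamma,\delta,\lambda>0$ and $\rho,\iota<1$ and for all $n$,*

(i) $0\le\theta_n\le\theta_{n+1}\le1$;

(ii) $\tau\le\tau_n\le\tau_{n+1}\le 1/(2+\alpha)$;

(iii) $\gamma\le\gamma_n\le\rho$;

(iv) $\delta\le\delta_n\le\delta_{n+1}\le 1/(2+\beta)$;

(v) $\lambda\le\lambda_n\le\iota$.

*Then, for any $x_0,x_1\in\mathcal H$, the iterates $x_n$ of (1.3) have a weak limit, which belongs to $\Omega$.*

The only earlier proof known to us is the original one, displays (3.8)–(3.36) of [12]. It follows the energy method of Alvarez and Attouch [1]. Monotonicity of the parameters is used to show that

$$\|x_n-p\|^2-\delta_n\tau_n\theta_n\|x_{n-1}-p\|^2+\delta_n\tau_n\theta_n(1+\theta_n)\|x_n-x_{n-1}\|^2$$

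is nonincreasing for $p\in\Omega$. A geometric series bounds this quantity from below, which yields $\sum_n\|x_{n+1}-x_n\|^2<\infty$. A lemma on second-order difference inequalities, quoted from Maingé [8], then gives the convergence of $\|x_n-p\|$.

Cortild and Peypouquet [7] analyzed a class of methods containing the closely related iteration $x_{n+1}=(1-\delta_n)x_n+\delta_nT_nw_n$. They also establish square summability of the steps, and they assume that $\delta_n\theta_n$ is nondecreasing. For constant parameters their compatibility condition becomes $(1+\theta)\delta<1$ [7, Section 3.1]. Thus the threshold in our condition (C1) below is already known for that iteration.

In this paper we read that threshold geometrically. If $(1+\theta_{n+1})\delta_n\le1$, the extrapolated point $w_{n+1}$ stays on the segment along which $x_{n+1}$ was chosen. The triangle inequality alone then shows that $\|x_n-p\|$ converges. No energy, summability estimate or difference-inequality lemma is needed.

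The ingredients have precedents. Writing momentum through convex combinations is familiar from accelerated gradient methods, as in Auslender and Teboulle [2]. Tracking a maximum of several errors is standard for asynchronous iterations; see Bertsekas and Tsitsiklis [5]. Combettes and Glaudin [6] treat mean value and inertial methods together, using the general form of the identity in Lemma 2.1. The final step is Opial's argument [11], as it is in [12].

## 2. PRELIMINARIES

A mapping $T:\mathcal H\to\mathcal H$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. We write $Fix(T)$ for its fixed point set, $[x,y]$ for the segment joining $x$ and $y$, and $\omega_w(x_n)$ for the set of weak limits of subsequences of $\{x_n\}$.

**Definition 2.1.** [10] A family $\{T_n\}$ with common fixed point set $\Omega$ satisfies the *NST\*-condition* if $\omega_w(x_n)\subset\Omega$ whenever $\{x_n\}$ is bounded, $\|x_n-T_nx_n\|\to0$ and $\|x_{n+1}-x_n\|\to0$.

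We use two classical facts and include their proofs.

**Lemma 2.1.** *If $u_1,u_2,u_3\in\mathcal H$ and $t_1+t_2+t_3=1$, then*

$$\Big\|\sum_it_iu_i\Big\|^2=\sum_it_i\|u_i\|^2-\sum_{i<j}t_it_j\|u_i-u_j\|^2.$$

*Proof.* Multiply $2\langle u_i,u_j\rangle=\|u_i\|^2+\|u_j\|^2-\|u_i-u_j\|^2$ by $t_it_j/2$ and sum over all $i,j$. □

**Lemma 2.2.** (Opial [11]) *Let $\emptyset\neq\Omega\subset\mathcal H$. If $\|x_n-p\|$ converges for every $p\in\Omega$ and $\omega_w(x_n)\subset\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof.* The sequence is bounded, so it suffices to show that any $p,q\in\omega_w(x_n)$ coincide. Both lie in $\Omega$, so

$$2\langle x_n,p-q\rangle=\|x_n-q\|^2-\|x_n-p\|^2+\|p\|^2-\|q\|^2$$

converges. Passing to the two subsequences gives $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$. □

## 3. MAIN RESULTS

We state the theorem under the conditions that the proof uses.

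**Theorem 3.1.** *Let $T_n:\mathcal H\to\mathcal H$ be nonexpansive mappings satisfying the NST\*-condition, with $\Omega:=\bigcap_{n\geq 1}Fix(T_n)\ne\emptyset$. Assume that, for some $c\in(0,\frac12]$ and all $n$,*

(C1) $\theta_n\ge0$ *and* $(1+\theta_{n+1})\delta_n\le1$;

(C2) $\tau_n\in[0,1-c]$ *and* $\gamma_n\in[0,1]$;

(C3) $\delta_n,\lambda_n\in[c,1-c]$.

*Then, for any $x_0,x_1\in\mathcal H$, the iterates $x_n$ of (1.3) have a weak limit, which belongs to $\Omega$.*

This contains Theorem 1.1. Indeed, (i)–(v) give $\theta_n\le1$ and $\tau_n,\delta_n<\frac12$, so (C1)–(C3) hold with $c=\min\{\delta,\lambda,1-\iota\}$.

*Proof.* Fix $p\in\Omega$ and put

$$v_n=(1-\lambda_n)z_n+\lambda_nT_nz_n,\qquad a_n=\|x_n-p\|,\qquad R_n=\max\{a_n,\|w_n-p\|\}.$$

By (1.3),

$$x_{n+1}=x_n+\delta_n(v_n-x_n),\qquad w_{n+1}=x_n+(1+\theta_{n+1})\delta_n(v_n-x_n).$$

By (C1), both points lie on $[x_n,v_n]$. Hence $R_{n+1}\le\max\{a_n,\|v_n-p\|\}$.

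Since $\|T_nu-p\|\le\|u-p\|$ for every $u$, the triangle inequality and (C2) give

$$\|v_n-p\|\le\|z_n-p\|\le(1-\tau_n)a_n+\tau_nR_n\le R_n-c(R_n-a_n). \tag{3.4}$$

The right-hand side is also at least $a_n$, so it is an upper bound for $R_{n+1}$. In other words,

$$0\le c(R_n-a_n)\le R_n-R_{n+1}. \tag{3.5}$$

Thus $R_n$ is nonincreasing and converges, and $a_n$ converges to the same limit.

Next, write

$$x_{n+1}=(1-\delta_n)x_n+\delta_n(1-\lambda_n)z_n+\delta_n\lambda_nT_nz_n. \tag{3.6}$$

By (C3), the three weights are at least $c$, $c^2$ and $c^2$, respectively. By (3.4), the vectors $x_n-p$, $z_n-p$ and $T_nz_n-p$ have norm at most $R_n$. Applying Lemma 2.1 to them, we get

$$c^3\big(\|x_n-z_n\|^2+\|x_n-T_nz_n\|^2\big)\le R_n^2-a_{n+1}^2\to0.$$

It follows from (3.6) that $\|x_{n+1}-x_n\|\to0$, and from nonexpansiveness that

$$\|x_n-T_nx_n\|\le\|x_n-T_nz_n\|+\|z_n-x_n\|\to0.$$

As $\{x_n\}$ is bounded, the NST\*-condition gives $\omega_w(x_n)\subset\Omega$. Since $p\in\Omega$ was arbitrary, Lemma 2.2 completes the proof. □

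We now return to problem (1.1). We use the following standard fact [3, Corollary 18.17 and Proposition 26.1]: if $\nabla f$ is $L$-Lipschitz and $0<r_n<2/L$, then the mapping (1.2) is nonexpansive and $Fix(T_n)=\arg\min(f+g)$.

**Theorem 3.2.** *Let $f:\mathcal H\to\mathbb R$ be convex and differentiable with $L$-Lipschitz gradient, $L>0$. Let $g:\mathcal H\to\mathbb R\cup\{\infty\}$ be proper, convex and lower semicontinuous, and suppose that $f+g$ has a minimizer. Assume (C1)–(C3) and $0<r\le r_n<2/L$ for some constant $r$. Then the iterates of (1.3), with $T_n$ given by (1.2), converge weakly to a minimizer of $f+g$.*

*Proof.* By Theorem 3.1, only the NST\*-condition needs checking. Let $\{y_n\}$ be bounded, put $u_n=T_ny_n$, and suppose that $\|y_n-u_n\|\to0$. The optimality condition for the proximity operator gives

$$e_n:=\frac{y_n-u_n}{r_n}-\nabla f(y_n)+\nabla f(u_n)\in\partial(f+g)(u_n),$$

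where $\partial$ denotes the subdifferential. Moreover, $\|e_n\|\le(1/r+L)\|y_n-u_n\|\to0$. For a minimizer $p$, we therefore have

$$(f+g)(u_n)\le(f+g)(p)+\langle e_n,u_n-p\rangle\to\min(f+g).$$

Since $f+g$ is weakly lower semicontinuous, every point of $\omega_w(y_n)=\omega_w(u_n)$ is a minimizer. □

For image restoration with $A\neq0$, take $f(x)=\frac12\|Ax-h\|_2^2$, $g(x)=\mu\|x\|_1$ and $L=\|A^*A\|$. A minimizer exists by coercivity. Under the parameter conditions of Theorem 3.2, the iterates converge to one in norm, because the space is finite-dimensional.

## 4. NUMERICAL EXAMPLES

Two examples in $\mathcal H=\mathbb R$, both computed exactly, show the role of the hypotheses.

**Example 4.1.** The upper bound $1$ in (C1) cannot be replaced by a larger absolute constant. Let $T_n=I$, so that the NST\*-condition is trivial. For an integer $m\ge2$, take

$$\theta_n=m+1,\qquad \tau_n=\frac m{m+1},\qquad \delta_n=\frac1m,\qquad \gamma_n=\lambda_n=\frac12.$$

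Then (C2) and (C3) hold with $c=1/(m+1)$, and $(1+\theta_{n+1})\delta_n=1+2/m$. The method reduces to $x_{n+1}-x_n=x_n-x_{n-1}$, so $x_0=0$ and $x_1=1$ give $x_n=n$.

**Example 4.2.** The lower bound on $r_n$ in Theorem 3.2 cannot simply be omitted. Take

$$f(x)=x^2/2,\qquad g=0,\qquad r_n=2^{-n},\qquad \theta_n=0,\qquad \tau_n=\gamma_n=\delta_n=\lambda_n=\tfrac13,$$

and $x_1=1$. By induction, $x_n>0$ and

$$x_{n+1}=\Big(\tfrac23+\tfrac13\big(1-\tfrac{r_n}3\big)\big(1-\tfrac{r_n}9\big)\Big)x_n\ge(1-r_n)x_n.$$

Hence $x_n\ge\prod_{k\ge1}(1-2^{-k})>0$, whereas the only minimizer is $0$.

The corresponding application in [12, Theorem 3.2] is stated without this lower bound. Its proof, however, invokes a lemma that assumes $r_n$ converges to a point of $(0,2/L)$, and that assumption implies ours. Theorem 1.1 is not affected.

## 5. CONCLUSION

The main theorem of [12] follows from the fact that $x_{n+1}$ and $w_{n+1}$ both lie on $[x_n,v_n]$. This gives inequality (3.5), after which one norm identity and Opial's argument finish the proof. The same reasoning removes the monotonicity of $\theta_n$, $\tau_n$ and $\delta_n$ and the positive lower bounds on $\tau_n$ and $\gamma_n$, and it covers the whole parameter range (C1)–(C3).
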